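# Local polynomial regression under unknown mixtures of product distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blais, O'Donnell, and Wimmer [BOW08] proved that functions of $k$ linear threshold functions can be agnostically learned in time $n^{O(k^2/\epsilon^4)}$ under any product distribution on $X_1\times\cdots\times X_n$, where $|X_i|\le\mathrm{poly}(n)$. They also treated mixtures of product distributions. An unknown mixture had to be learned first, which restricted it to constantly many components.

We remove this restriction. Under an *unknown* mixture of $m$ *arbitrary* product distributions, the same class can be agnostically learned in time $\mathrm{poly}(m)\cdot n^{O(k^2/\epsilon^2)}$. Nothing is assumed about separation, mixing weights, or the probabilities of attribute values.

The algorithm does not estimate the mixture. It solves a linear program for a distribution on 8-tuples of examples whose low-order marginals are nearly unchanged when two members of the tuple trade attribute values. The main technical result concerns any such tuple. Conditioned on seven members, every function of $k$ threshold functions of the remaining member is, on average, within $O(k/\sqrt d)$ in $L_1$ of a degree-$d$ polynomial.

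## 1 Introduction

We consider binary classification over a product set $\mathcal X=X_1\times\cdots\times X_n$. The sets $X_i$ are finite until Section 5.3, and $N=|X_1|+\cdots+|X_n|\ge2$. A function on $\mathcal X$ has *order $d$* if it is a sum of functions that each depend on at most $d$ attributes. Equivalently, it is a polynomial of degree at most $d$ in the $N$ indicators of attribute values. *Degree-$d$ regression* finds the order-$d$ function of least $L_1$ loss on the training data, and thresholds it so as to minimize training error.

We will apply regression locally, to a group of examples chosen after the instance to be classified is seen:

> Given labeled training data and a new instance $x$,
>
> 1. Add $x$ to the list of training instances.
> 2. Using no labels, solve a linear program for a distribution on 8-tuples from the list. The constraints ask a tuple to resemble eight independent draws from one product distribution.
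> 3. Draw seven companions for $x$ from this distribution. Then draw many training examples from the conditional distribution given these companions.
> 4. Run degree-$d$ regression on the examples drawn, and use the result to label $x$.

Section 4 gives the details. Our goal is to show that this procedure works under every mixture of product distributions, with a degree that does not depend on the number of components.

### 1.1 The learning framework

Examples $(\boldsymbol x,\boldsymbol y)$ are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. The labels are arbitrary. Write $\mathrm{err}(h)=\Pr[h(\boldsymbol x)\ne\boldsymbol y]$ and $\mathrm{Opt}=\inf_{f\in\mathcal C}\mathrm{err}(f)$. As in [BOW08], an algorithm *agnostically learns with respect to $\mathcal C$* if its hypothesis satisfies $\mathbf E[\mathrm{err}(h)]\le\mathrm{Opt}+\epsilon$. The hypothesis need not lie in $\mathcal C$. Our time bounds cover both producing it and evaluating it.

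A *linear threshold function* is the sign of a function of order 1. Let $\mathcal C_k$ be the class of arbitrary Boolean functions of $k$ linear threshold functions. An *$m$-mixture* is a convex combination of at most $m$ product distributions. We assume that the marginal of $\mathcal D$ on $\mathcal X$ is an $m$-mixture. The learner is told only $\mathcal X$, $m$, $k$, and $\epsilon$.

### 1.2 When regression is known to work

Kalai, Klivans, Mansour, and Servedio showed that $L_1$ approximation suffices for agnostic learning. We use their result in the following form.

**Theorem 1.1** ([KKMS08], proof of Theorem 5) *There is $r=\mathrm{poly}(N^d/\epsilon)$ such that, given $r$ examples from any distribution on $\mathcal X\times\{-1,1\}$, degree-$d$ regression runs in time $\mathrm{poly}(r)$ and outputs $h$ with*
$$\mathbf E[\mathrm{err}(h)]\le\tfrac12\mathbf E|\boldsymbol y-P(\boldsymbol x)|+\epsilon\qquad\text{for every $P$ of order $d$.}$$

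(A uniformly random threshold in $[-1,1]$ gives expected training error at most half the $L_1$ loss, and the hypotheses have VC dimension at most $(N+1)^d$.)

Blais, O'Donnell, and Wimmer proved that threshold functions have $\delta$-noise sensitivity $O(\sqrt\delta)$ in every product space. By the method of [KOS04], this gives their main learning result: $\mathcal C_k$ is learnable in time $N^{O(k^2/\epsilon^4)}$ under a single product distribution [BOW08, Theorem 3.4]. The smoothing argument of Feldman, Kothari, and Vondrák [FKV20] turns the same noise sensitivity bound into the exponent $O(k^2\log(1/\epsilon)/\epsilon^2)$; see [PSW26] for its Gaussian version. Harms and Yoshida [HY22] handled arbitrary product distributions on $\mathbb R^n$. Recently Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26] obtained the exponent $\widetilde O(k^2/\epsilon^2)$ for high-temperature Ising models. They assume a Poincaré inequality, which a mixture of two product distributions can already violate.

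For mixtures, [BOW08] has two results. Theorem 5.16 there allows polynomially many components, provided the mixture is given to the learner. Theorem 5.18 allows an unknown mixture of $O(1)$ components, with attribute sets of size $O(1)$ or axis-aligned Gaussian components. Blanc, Lange, Strassle, and Tan [BLST25] lift learners to mixtures without learning the mixture, for components that live on disjoint subcubes.

There are two natural approaches to a general unknown mixture, and both meet an obstacle.

The first is to learn the mixture, as [BOW08] does using [FOS08]. On $\{0,1\}^n$, the algorithm of Chen and Moitra [CM19] needs exponent $O(m^2)$. They also prove a statistical query lower bound of $n^{\Omega(\sqrt m)}$.

The second is to approximate the target by one polynomial under the whole mixture. But an $m$-mixture can induce any distribution on $\lfloor\log_2m\rfloor$ bits, and majority has linear approximate degree [Pat92]. By duality, some $m$-mixture therefore forces $L_1$ approximation degree $\Omega(\log m)$ at constant error, for $m\le 2^n$. For $m=n$, this already means $n^{\Omega(\log n)}$ features.

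### 1.3 Overview of the learning results

Our main theorem avoids both obstacles.

**Theorem 4.3** *The class $\mathcal C_k$ can be agnostically learned under any unknown $m$-mixture using $m\cdot N^{O(k^2/\epsilon^2)}$ examples and $\mathrm{poly}(m)\cdot N^{O(k^2/\epsilon^2)}$ time. The degree of the polynomial in $m$ is an absolute constant.*

When $m$ and all $|X_i|$ are at most $\mathrm{poly}(n)$, the time is $n^{O(k^2/\epsilon^2)}$. So the main learning theorem of [BOW08] holds, with a smaller exponent, for unknown mixtures of polynomially many product distributions. We know of no published polynomial-time algorithm for this setting, even for one threshold function on $\{0,1\}^n$ and constant $\epsilon$.

There is evidence that the exponent is optimal. Diakonikolas, Kane, Pittas, and Zarifis [DKPZ21] prove a statistical query lower bound of $n^{\Omega(k^2/\epsilon^2)}$ under a single Gaussian. Their hard functions are degree-$k$ polynomial threshold functions of one linear form, and these are functions of $k$ linear threshold functions.

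The components in fact need only be $O(k^2/\epsilon^2)$-wise independent. The learner can certify its guarantee from unlabeled data. Real-valued attributes can be handled with no condition on their distributions.

### 1.4 Outline of technical results

The proof of the noise sensitivity bound in [BOW08] rests on a symmetry: two independent draws from a product distribution can trade any set of attributes without changing their joint law. Unlike independence, this symmetry is a *linear* condition on the joint law. It survives mixing, and its low-order part can be imposed by a linear program. Section 2 calls a tuple with this low-order symmetry *$d$-swappable*.

The tuple that the program finds may have nothing to do with the true components, so we must argue from the symmetry alone. The main difficulty is scale. A linear form can fluctuate far more in one component than in another, and its moments then say nothing about the quieter component. Lemma 2.4 resolves this by weighting a moment inequality for two pairs of instances by the inverse scale of a third pair. Section 3 uses it to prove the following.

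**Theorem 3.3** *Let $(\boldsymbol x^1,\dots,\boldsymbol x^8)$ be $d$-swappable and let $f\in\mathcal C_k$. There is a function $P$ of order $d$, determined by $(\boldsymbol x^2,\dots,\boldsymbol x^8)$, such that $\mathbf E|f(\boldsymbol x^1)-P(\boldsymbol x^1)|\le O(k/\sqrt d)$.*

Section 4 derives the learning algorithm, and Section 5 gives the extensions.

Several of our tools come from elsewhere. Approximation through functions of compact spectrum follows Diakonikolas, Kane, and Nelson [DKN10]. Lemma 2.6 is an operator form of the product expansions used by Gopalan, Kane, and Meka [GKM18]. Lemma 2.5 uses Barvinok's interpolation method [Bar16], and Lemma 3.2 uses Esseen's method [Ess66]. The staged procedure of Section 3.2 resembles Ambainis's variable-time algorithms [Amb12]. Low-order moments serve as certificates in testable learning [RV23, GKK23], and predicting by adding the test instance to the sample goes back to [HLW94].

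Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We have not optimized them, and the resulting constant in the exponent is very large.

## 2 Swappable tuples

### 2.1 Definition and basic properties

Fix an integer $d\ge1$ and put $\eta=(3n)^{-2d}$. To *swap* two instances on $A\subseteq[n]$ is to exchange their $i$th attributes for every $i\in A$.

**Definition 2.1** *A random tuple $(\boldsymbol x^1,\dots,\boldsymbol x^8)\in\mathcal X^8$ is* $d$-swappable *if:*

1. *its law is invariant under permutations of the eight instances; and*
2. *for all $A\subseteq S\subseteq[n]$ with $|S|\le2d$, swapping $\boldsymbol x^1$ and $\boldsymbol x^2$ on $A$ changes the law of $(\boldsymbol x^1_S,\boldsymbol x^2_S,\boldsymbol x^3,\dots,\boldsymbol x^8)$ by at most $\eta$ in $\ell_1$ norm.*

For example, choose a component of a mixture and draw eight independent instances from it.

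In Sections 2 and 3 we fix a $d$-swappable tuple and group it into pairs:
$$\boldsymbol u_1=(\boldsymbol x^1,\boldsymbol x^2),\quad \boldsymbol u_2=(\boldsymbol x^3,\boldsymbol x^4),\quad \boldsymbol u_3=(\boldsymbol x^5,\boldsymbol x^6),\quad \boldsymbol u_4=(\boldsymbol x^7,\boldsymbol x^8).$$
Applying the definition term by term gives the following.

**Fact 2.2** *Choose two of the eight instances. Let $\Phi$ be a sum of terms, each depending on these two only through a set of at most $2d$ attributes, and arbitrarily on the other six. If the sup norms of the terms add up to at most $\Lambda$, then swapping the two instances on any $A\subseteq[n]$ changes $\mathbf E[\Phi]$ by at most $\eta\Lambda$.*

In particular, suppose that $\Phi=\chi\cdot(\sum_i\phi_i)^p$ with $p\le2d$ and $|\chi|,|\phi_i|\le1$. Suppose also that $\chi$ does not involve the swapped instances, and that $\phi_i$ involves only their $i$th attributes. Then the change is at most $\eta n^{2d}\le1/9$.

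**Proposition 2.3** *Consider either the swap of $\boldsymbol x^1$ with $\boldsymbol x^2$, or the swap of $\boldsymbol u_1$ with $\boldsymbol u_2$. Let $\chi\in[0,1]$ be a function of the instances not swapped. Let $\phi_i\in[-1,1]$ depend on the swapped instances only through attribute $i$, and change sign when that attribute is swapped. Then for integers $1\le p\le d$,*
$$\mathbf E\Big[\chi\Big(\sum_i\phi_i\Big)^{2p}\Big]\le p^p\,\mathbf E\Big[\chi\Big(\sum_i\phi_i^2\Big)^p\Big]+1.$$

**Proof:** Swap on a uniformly random set. By at most two uses of Fact 2.2, the left side changes by less than 1. The $\phi_i$ now carry independent random signs. Apply Khintchine's inequality, whose constant is $1\cdot3\cdots(2p-1)\le p^p$. □

### 2.2 Agreement of scales

The next lemma says that a nonnegative additive statistic is rarely large on one pair and much smaller on another. It needs no bound on how much the statistic varies from tuple to tuple.

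**Lemma 2.4** *For $u=(x,z)\in\mathcal X^2$ let $V(u)=\psi_0+\sum_i\psi_i(x_i,z_i)$. The constant $\psi_0\ge0$ and the functions $\psi_i:X_i^2\to[0,1]$ may depend on $\boldsymbol u_4$. Let $V_{\max}$ and $V_{\min}$ be the largest and smallest of $V(\boldsymbol u_1),V(\boldsymbol u_2),V(\boldsymbol u_3)$. Then for integers $1\le p\le d$,*
$$\mathbf E\big[V_{\max}^p\,\mathbf 1\{V_{\max}\ge2V_{\min}\}\big]\le(320p)^p.$$

**Proof:** Write $V_a=V(\boldsymbol u_a)$ and $L=96p$. Apply Proposition 2.3 to the swap of $\boldsymbol u_1$ with $\boldsymbol u_2$. Take $\chi=(L/(V_3+L))^p$, and let $\phi_i$ be the difference between the values of $\psi_i$ on these two pairs. Since $\sum_i\phi_i^2\le V_1+V_2$, dividing by $L^p$ gives
$$\mathbf E\,\frac{(V_1-V_2)^{2p}}{(V_3+L)^p}\le p^p\,\mathbf E\,\frac{(V_1+V_2)^p}{(V_3+L)^p}+L^{-p}.$$
The same inequality holds with $V_1$ or $V_2$ in the role of $V_3$. Add the three inequalities.

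Let $B$ be the event $\{V_{\max}\ge2V_{\min},\ V_{\max}\ge L\}$, and put $Y=\mathbf E[V_{\max}^p\mathbf 1_B]$. On $B$, the three integrands on the left sum to at least
$$\frac{(V_{\max}-V_{\min})^{2p}}{(V_{\max}+L)^p}\ge(V_{\max}/8)^p.$$
Each integrand on the right is at most $(2V_{\max}/(V_{\min}+L))^p$. This is at most $(2V_{\max}/L)^p$ on $B$, and at most $4^p$ off $B$. Hence
$$8^{-p}Y\le3\cdot48^{-p}Y+3(4p)^p+1.$$
The sample space is finite, so $Y<\infty$. Since $3\cdot48^{-p}\le\frac12 8^{-p}$, we get $Y\le7(32p)^p$. The event $V_{\max}<L$ contributes at most $(96p)^p$ more, and $7(32p)^p+(96p)^p\le(320p)^p$. □

### 2.3 Functions of compact spectrum

The *spectrum* of a bounded function $F:\mathbb R^k\to\mathbb C$ is the support of its distributional Fourier transform, normalized so that $e^{\mathrm i\langle t,\cdot\rangle}$ has spectrum $\{t\}$. For compact $K\subset\mathbb R^k$, let $\mathcal B_K$ be the Banach space of bounded continuous functions with spectrum in $K$, under the sup norm. Put $\|\Delta\|_K=\max_{t\in K}|\langle t,\Delta\rangle|$. We use three standard facts (see, e.g., [Nik75]).

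- **(F1)** *Bernstein's inequality.* The directional derivative $\partial_\Delta$ is an operator on $\mathcal B_K$ of norm at most $\|\Delta\|_K$. Translation by $\Delta$ is the isometry $e^{\partial_\Delta}$.
- **(F2)** For functions of compact spectrum, the spectrum of a product lies in the sum of the spectra. If $D$ is linear, the spectrum of $F\circ D$ lies in the image of the spectrum of $F$ under $D^{\mathsf T}$.
- **(F3)** If $\varphi\in L^1$, the spectrum of $F*\varphi$ lies in both the spectrum of $F$ and the support of $\hat\varphi$. If $F$ has compact spectrum and $\hat\varphi=1$ on a neighborhood of it, then $F*\varphi=F$.

We will approximate a value of $F$ by extrapolating a univariate polynomial from its low-order coefficients. The constant in Lemma 2.4 is too large for plain Taylor truncation, so we first change variables.

**Lemma 2.5** *For each $0<\alpha\le1/2$ there is $\theta\in[1/2,1)$ such that for every $d\ge1$ there are $a_0,\dots,a_d\in[0,1]$ with the following property. Suppose that $U\ge0$ and that a polynomial $q(\lambda)=\sum_jq_j\lambda^j$ satisfies*
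$$|q(\lambda+\zeta)|\le e^{U|\zeta|}\qquad(\lambda\in[0,1],\ \zeta\in\mathbb C,\ |\zeta|\le1).\tag{1}$$
*Then*
$$\Big|q(1)-\sum_{j\le d}a_jq_j\Big|\le\frac{\theta^d}{1-\theta}\Big(1+\frac{34\alpha U}d\Big)^d.$$

**Proof:** Put
$$\beta=1-e^{-1-1/\alpha},\qquad \kappa(\zeta)=-\alpha\log(1-\beta\zeta),\qquad \theta=(1-e^{-1/\alpha})/\beta.$$
The Taylor coefficients of $\kappa$ are nonnegative, and $\kappa(0)=0$, $\kappa(\theta)=1$, $\kappa(1)=1+\alpha$. For $|\zeta|\le1$,
$$|\mathrm{Im}\,\kappa(\zeta)|\le\alpha\arcsin|\zeta|\le\tfrac\pi2\alpha|\zeta|,\qquad -\alpha|\zeta|\le\mathrm{Re}\,\kappa(\zeta)\le(1+\alpha)|\zeta|.$$
So $\kappa(\zeta)$ is within $2\alpha|\zeta|$ of $[0,1]$. By (1), the function $\Psi=q\circ\kappa=\sum_s\Psi_s\zeta^s$ satisfies $|\Psi(\zeta)|\le e^{U'|\zeta|}$ on the unit disc, where $U'=2\alpha U$.

Let $a_j$ be the value at $\theta$ of the degree-$d$ Taylor polynomial of $\kappa^j$. Then $0\le a_j\le\kappa(\theta)^j=1$, and the quantity to be bounded is $|\Psi(\theta)-\sum_{s\le d}\Psi_s\theta^s|$.

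If $U'\le d$, Cauchy's estimate gives $|\Psi_s|\le e^{U'}\le(1+2U'/d)^d$, and we sum over $s>d$. If $U'>d$, Cauchy's estimate at radius $d/U'$ gives $|\Psi_s|\le(eU'/d)^d$ for $s\le d$. Since $|q(1)|\le1$, the error is then at most $(d+2)(eU'/d)^d\le2^{-d}(17U'/d)^d$. □

Now let $w(x)=\sum_iw_i(x_i)$, where $w_i:X_i\to\mathbb R^k$. For a pair $u=(x,z)$ write $\Delta_i=\Delta_i(u)=w_i(x_i)-w_i(z_i)$, and define
$$V_K(u)=\sum_i\min(1,\|\Delta_i\|_K^2),\qquad Z_K(u)=\Big\|\sum_{i:\,\|\Delta_i\|_K\le1}\Delta_i\Big\|_K.$$

**Lemma 2.6** *Let $F\in\mathcal B_K$ with $\|F\|_\infty\le1$, and let $\tau_i$ be translation by $\Delta_i(x,z)$. The polynomial*
$$q(\lambda)=\Big[\prod_i\big(1+\lambda(\tau_i-1)\big)F\Big](w(z))$$
*has $q(1)=F(w(x))$ and satisfies (1) with $U=9V_K(x,z)+Z_K(x,z)$.*

**Proof:** The value of $q(1)$ is immediate. All the operators below commute. Fix $\lambda\in[0,1]$ and $|\zeta|\le1$. For a given $i$ write $\tau=\tau_i$, $\partial=\partial_{\Delta_i}$, $a=\|\Delta_i\|_K$, and $H=1+\lambda(\tau-1)$. Then $\|H\|\le1$, and the $i$th factor in $q(\lambda+\zeta)$ is $H+\zeta(\tau-1)$.

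If $a>1$, this factor has norm at most $1+2|\zeta|$. If $a\le1$, write it as $e^{\zeta\partial}H+E$, where
$$E=\zeta(\tau-1-\partial)+\zeta\partial(1-H)-(e^{\zeta\partial}-1-\zeta\partial)H.$$
By (F1), the bound $\|\tau-1\|\le a$, and the inequality $e^s-1-s\le s^2$ on $[0,1]$, each of the three terms has norm at most $|\zeta|a^2$. The factor is therefore $e^{\zeta\partial}(H+e^{-\zeta\partial}E)$, and the operator in parentheses has norm at most $1+9|\zeta|a^2$.

Finally, the product of the operators $e^{\zeta\partial}$ over all $i$ with $a\le1$ is $e^{\zeta\partial_\Delta}$, where $\Delta$ is the sum of these $\Delta_i$. By (F1) its norm is at most $e^{|\zeta|Z_K}$. □

We can now approximate functions of compact spectrum. A *box* is a product of $k$ compact intervals. For $A\subseteq[n]$, let $\boldsymbol z^A$ agree with $\boldsymbol x^3$ on $A$ and with $\boldsymbol x^1$ elsewhere. Thus $\boldsymbol z^\emptyset=\boldsymbol x^1$.

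**Proposition 2.7** *Let $L\ge1$. Let $K$ be a box determined by $\boldsymbol u_4$, and let $F\in\mathcal B_K$ be determined by $(\boldsymbol u_3,\boldsymbol u_4)$. Assume that $\|F\|_\infty\le1$, and that $F=0$ whenever $V_K(\boldsymbol u_3)>L$. Then there is a function $P$ of order $d$, determined by $(\boldsymbol x^2,\boldsymbol u_3,\boldsymbol u_4)$, such that for every $A\subseteq[n]$,*
$$\mathbf E|F(w(\boldsymbol z^A))-P(\boldsymbol z^A)|\le C2^ke^{L-cd}.\tag{2}$$
*Moreover,*
$$|\mathbf E F(w(\boldsymbol x^1))-\mathbf E F(w(\boldsymbol z^A))|\le C2^ke^{L-cd}.\tag{3}$$

**Proof:** Let $\chi=\mathbf 1\{V_K(\boldsymbol u_3)\le L\}$ and $1\le p\le d$. If $\chi=1$ and $V_K(\boldsymbol u_1)>2L$, then the event in Lemma 2.4 occurs. Therefore
$$\mathbf E[\chi V_K(\boldsymbol u_1)^p]\le(2L)^p+(320p)^p\le(320(L+p))^p.$$
For a vertex $t$ of $K$, put $Z_t=\sum_i\langle t,\Delta_i\rangle\mathbf 1\{\|\Delta_i\|_K\le1\}$. Then $Z_K=\max_t|Z_t|$ over the $2^k$ vertices. The summands of $Z_t(\boldsymbol u_1)$ lie in $[-1,1]$ and change sign when $\boldsymbol x^1$ and $\boldsymbol x^2$ are swapped. Their squares sum to at most $V_K(\boldsymbol u_1)$. Proposition 2.3 gives
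$$\mathbf E[\chi Z_t(\boldsymbol u_1)^{2p}]\le p^p(320(L+p))^p+1.$$

Swap $\boldsymbol x^1$ with $\boldsymbol x^3$ on $A$. By Fact 2.2, both bounds hold for the pair $(\boldsymbol z^A,\boldsymbol x^2)$ after adding 1. Let $U=9V_K+Z_K$, evaluated at this pair. Using Cauchy–Schwarz for the moments of $Z_t$, we obtain an absolute constant $C_1\ge1$ with
$$\mathbf E[\chi U^p]\le2^k(C_1(L+p))^p\qquad(0\le p\le d).$$
Set $\alpha=1/(68eC_1)$. Since $(L+p)^p/p!\le e^{L+p}$,
$$\mathbf E\Big[\chi\Big(1+\frac{34\alpha U}d\Big)^d\Big]\le\sum_{p=0}^d\frac{(34\alpha)^p\,\mathbf E[\chi U^p]}{p!}\le2^{k+1}e^L.\tag{4}$$

Take the numbers $a_j$ from Lemma 2.5 for this $\alpha$. With $\tau_i$ the translation by $\Delta_i(x,\boldsymbol x^2)$, define
$$P(x)=\sum_{|S|\le d}a_{|S|}\Big[\prod_{i\in S}(\tau_i-1)F\Big](w(\boldsymbol x^2)).$$
The term for $S$ depends on $x$ only through $x_S$, so $P$ has order $d$. Both $F$ and $P$ vanish when $\chi=0$. Lemmas 2.5 and 2.6, together with (4), now give (2), because $\theta<1$ is an absolute constant.

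The sup norms of the terms of $P$ add up to at most $\sum_{j\le d}\binom nj2^j\le(3n)^d$, and $P$ does not depend on $\boldsymbol x^1$ or $\boldsymbol x^3$. So Fact 2.2 gives $|\mathbf EP(\boldsymbol x^1)-\mathbf EP(\boldsymbol z^A)|\le3^{-d}$. Combining this with (2) for $A$ and for $\emptyset$ proves (3). □

## 3 Threshold functions of swappable tuples

Because $\mathcal X$ is finite, we can shift and rescale to write any linear threshold function as $\mathrm{sgn}(w)$, where $w=\sum_iw_i(x_i)$ and $|w|\ge1$ everywhere. We use this normalization throughout the section.

### 3.1 Anti-concentration

Fix one such real-valued $w$. For $T>0$ and a pair $u$, define
$$W_T(u)=T^2+\sum_i\min(1,T^2\Delta_i(u)^2).$$
As a function of $T$, this increases continuously and strictly from $0$ to $\infty$. Let $T_L(u)$ be the solution of $W_T(u)=L$. We first show that the scale read from one pair is also correct for the others.

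**Lemma 3.1** *Let $d\ge3$, $L>0$, and $T=T_L(\boldsymbol u_4)$. Then $L/4\le W_T(\boldsymbol u_3)\le4L$ except with probability $C/L^3$.*

**Proof:** Fix $L'>0$. For $a\in\{2,3,4\}$, evaluate $W$ at scale $T_{L'}(\boldsymbol u_a)$ on the other two pairs among $\boldsymbol u_2,\boldsymbol u_3,\boldsymbol u_4$. Call $a$ *bad* if the larger value is at least $L'$ and at least twice the smaller. Lemma 2.4 with $p=3$ shows that $4$ is bad with probability at most $(960/L')^3$. By symmetry the same holds for $2$ and $3$.

Suppose that no index is bad, and let $T^*$ be the median of the three numbers $T_{L'}(\boldsymbol u_a)$. The pair attaining the median has $W_{T^*}=L'$. Of the other two, one has $W_{T^*}\ge L'$ and the other has $W_{T^*}\le L'$. Since the median index is not bad, all three values lie in $(L'/2,2L')$.

With $L'=2L$, this gives $T<T^*$ and hence $W_T(\boldsymbol u_3)<4L$. With $L'=L/2$, it gives $T>T^*$ and hence $W_T(\boldsymbol u_3)>L/4$. □

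**Lemma 3.2** *There is an absolute constant $0<c_0\le1/3$ such that, for $1\le L\le c_0d$ and $T=T_L(\boldsymbol u_4)$,*
$$\mathbf E\big[(1+T|w(\boldsymbol x^1)|)^{-2}\big]\le C/\sqrt L.$$

**Proof:** We first prove
$$\Pr[T|w(\boldsymbol x^1)|\le1]\le C/\sqrt L.\tag{5}$$
We may assume $L\ge8$. Let
$$\varphi(v)=\Big(\frac{\sin(v/2)}{v/2}\Big)^2=\int_{-1}^1(1-|s|)e^{\mathrm isv}\,ds,\qquad F(v)=\mathbf 1\{T\le1,\ W_T(\boldsymbol u_3)\le4L\}\,\varphi(Tv).$$
We have $0\le\varphi\le1$, and $\varphi\ge1/2$ on $[-1,1]$. The event in (5) forces $T\le1$, because $|w|\ge1$. By Lemma 3.1 its probability is at most $2\,\mathbf EF(w(\boldsymbol x^1))+C/L^3$.

Apply (3) with $k=1$, $K=[-T,T]$, and $4L$ in place of $L$. If $c_0$ is small enough, we may replace $\boldsymbol x^1$ by $\boldsymbol z^A$, for a uniformly random $A$, at a cost of $Ce^{-L}$.

Now fix the tuple. Put $b_i=T|\Delta_i(\boldsymbol x^1,\boldsymbol x^3)|$, $h_i=\min(1,b_i^2)$, and $H=\sum_ih_i$. When $H>0$, the inequality $|\cos a|\le e^{-\sin^2(a)/2}$ and the convexity of the exponential give
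$$\mathbf E_A\,\varphi(Tw(\boldsymbol z^A))\le\int_{-1}^1\prod_i|\cos(sb_i/2)|\,ds\le\sum_{i:\,h_i>0}\frac{h_i}H\int_{-1}^1\exp\Big(-\frac H{2h_i}\sin^2(sb_i/2)\Big)ds.$$
Each integral on the right is at most $C/\sqrt H$. For $b_i\le1$, use $\sin^2(sb_i/2)\ge s^2h_i/\pi^2$. For $b_i>1$, the range of integration meets $O(b_i)$ periods, and each contributes $O(1/(b_i\sqrt H))$.

By Lemma 3.1 and symmetry, $T^2+H=W_T(\boldsymbol x^1,\boldsymbol x^3)\ge L/4$ except with probability $C/L^3$. In that case, either $T>1$ and $F=0$, or $H\ge L/8$. This proves (5).

For $s\ge1$ we have $W_{T/s}\ge W_T/s^2$, so $T_{L/s^2}(\boldsymbol u_4)\le T/s$. Applying (5) at level $L/s^2$ gives $\Pr[T|w(\boldsymbol x^1)|\le s]\le Cs/\sqrt L$. (This is trivial if $L/s^2<1$.) Summing over $s=1,2,4,\dots$ with weights $O(s^{-2})$ proves the lemma. □

### 3.2 Low-order approximation

**Theorem 3.3** *Let $(\boldsymbol x^1,\dots,\boldsymbol x^8)$ be $d$-swappable and let $f\in\mathcal C_k$. There is a function $P$ of order $d$, determined by $(\boldsymbol x^2,\dots,\boldsymbol x^8)$, such that $\mathbf E|f(\boldsymbol x^1)-P(\boldsymbol x^1)|\le Ck/\sqrt d$.*

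Write $f=g(\mathrm{sgn}\,w^{(1)},\dots,\mathrm{sgn}\,w^{(k)})$ and $w=(w^{(1)},\dots,w^{(k)})$. The plan is to replace $f$ by $F\circ w$, where $F$ is the expected output of a procedure that reads the signs through noise. The procedure uses high precision only on the few forms that are close to zero, which keeps the spectrum of $F$ small.

Let $R=\gamma\sqrt d$, where $\gamma\le\sqrt{c_0}$ is a small absolute constant chosen at the end. We may assume $R\ge32k$, since otherwise $P=0$ works. Let $J\ge0$ be the least integer with $32^J\ge k$, so that $32^J\le32k$. For $0\le j\le J$ put $L_j=R^2/256^j$, which lies in $[1,c_0d]$.

Let $T_{l,j}$ be the scale $T_{L_j}(\boldsymbol u_4)$ of the form $w^{(l)}$. It decreases as $j$ increases. Let $G$ be the event that, for all $l$ and $j$, the form $w^{(l)}$ has $W_{T_{l,j}}(\boldsymbol u_3)\le4L_j$. By Lemma 3.1,
$$\Pr[\text{not }G]\le Ck\,256^{3J}/R^6\le Ck(32k)^5/R^6\le Ck/R.\tag{6}$$
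Off $G$ we set $F=0$. The following definitions are made on $G$, with $\Delta_i=\Delta_i(\boldsymbol u_3)\in\mathbb R^k$.

For a stage $j$ and a set $A\subseteq[k]$, define $D=D_{j,A}:\mathbb R^k\to\mathbb R^A$ and a matrix $Q=Q_{j,A}$ by
$$Dv=(T_{l,j}v_l)_{l\in A},\qquad Q=I+\frac1{L_j}\sum_{i:\,\|D\Delta_i\|_\infty\le1}(D\Delta_i)(D\Delta_i)^{\mathsf T}.$$
The diagonal entries of $Q$ are at most 5. The *noise* for $(j,A)$ is $\boldsymbol\xi=Q^{1/2}\boldsymbol\omega$, where the coordinates of $\boldsymbol\omega\in\mathbb R^A$ are independent with density proportional to $(\sin(s/8)/s)^8$. This density is even and has a finite sixth moment, and its Fourier transform is supported in $[-1,1]$. Each $\boldsymbol\xi_l$ is a linear combination of these coordinates whose squared coefficients sum to $Q_{ll}$. Hence
$$\mathbf E[\boldsymbol\xi_l^6]\le CQ_{ll}^3\le C.\tag{7}$$

> Given $v\in\mathbb R^k$, set $A_J=[k]$. For $j=J,J-1,\dots,0$:
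>
> 1. Draw fresh noise $\boldsymbol\xi$ for $(j,A_j)$, and observe $\boldsymbol o=D_{j,A_j}v+2^{-j}\boldsymbol\xi$.
> 2. For each $l\in A_j$ with $|\boldsymbol o_l|>1$, declare the $l$th sign to be $\mathrm{sgn}(\boldsymbol o_l)$. Let $A_{j-1}$ consist of the remaining elements of $A_j$.
> 3. If $|A_{j-1}|>32^{j-1}$, abort and output 0.
>
> If there was no abort, then $A_{-1}=\emptyset$. Output $g$ applied to the declared signs.

Let $F(v)$ be the expected output. The function $F$ is determined by $(\boldsymbol u_3,\boldsymbol u_4)$.

**Lemma 3.4** $\mathbf E|f(\boldsymbol x^1)-F(w(\boldsymbol x^1))|\le Ck/R$.

**Proof:** Run the procedure on $v=w(\boldsymbol x^1)$ and put $\rho_{l,j}=T_{l,j}|v_l|$. By Lemma 3.2, $\mathbf E(1+\rho_{l,j})^{-2}\le C16^j/R$.

Condition on a tuple in $G$ and on the stages before stage $j$, and let $l\in A_j$. A wrong declaration at stage $j$ requires $|\boldsymbol\xi_l|>2^j(1+\rho_{l,j})$. By (7), this has probability at most $C64^{-j}(1+\rho_{l,j})^{-2}$. Taking expectations and summing over $l$ and $j$, the probability of any wrong declaration is at most $\sum_jCk4^{-j}/R\le Ck/R$.

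For $l$ to remain in $A_{j-1}$ we need $|\boldsymbol\xi_l|\ge\rho_{l,j}-1$, which has conditional probability at most $C(1+\rho_{l,j})^{-2}$. So $\mathbf E|A_{j-1}|\le Ck16^j/R$, counting $A_{j-1}$ as empty if stage $j$ is not reached. By Markov's inequality, the probability of an abort is at most $\sum_jCk2^{-j}/R\le Ck/R$.

If $G$ holds and neither kind of failure occurs, the output is $f(\boldsymbol x^1)$. Now use (6). □

**Lemma 3.5** *There is a fixed index set of size at most $(131k^3)^k$ and a decomposition $F=\sum_\sigma F_\sigma$ over it, such that each $F_\sigma$, with a suitable box $K_\sigma$, satisfies the hypotheses of Proposition 2.7 for $L=160R^2$.*

**Proof:** A run that does not abort produces a chain $\mathcal A$ of sets $[k]=A_J\supseteq\cdots\supseteq A_0\supseteq A_{-1}=\emptyset$ with $|A_j|\le32^j$. The chain is specified by the stage $j(l)$ at which each sign is declared, so there are at most $(J+1)^k\le k^k$ chains. Let $F_{\mathcal A}(v)$ be the expectation of the output times the indicator that the run produces $\mathcal A$. Set $F_{\mathcal A}=0$ off $G$. Then $F=\sum_{\mathcal A}F_{\mathcal A}$ and $\|F_{\mathcal A}\|_\infty\le1$.

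*The spectrum of $F_{\mathcal A}$.* Assume $G$, and write $D_j,Q_j$ for the matrices at $(j,A_j)$. The probability of producing $\mathcal A$ with prescribed signs is a product over $j$ of factors $\Pr[D_jv+2^{-j}Q_j^{1/2}\boldsymbol\omega\in E_j]$, for fixed sets $E_j$. Stages with $A_j=\emptyset$ contribute the factor 1. Every other factor is an indicator convolved with the noise density and evaluated at $D_jv$.

The Fourier transform of that density vanishes unless $\|Q_j^{1/2}s\|_\infty\le2^j$. By (F2) and (F3), every point of the spectrum of $F_{\mathcal A}$ therefore has the form
$$t=\sum_{j=0}^JD_j^{\mathsf T}s_j,\qquad s_j^{\mathsf T}Q_js_j\le4^j|A_j|\le128^j.$$

At most $4L_j|A_j|$ indices $i$ have $\|D_j\Delta_i\|_\infty>1$. The other indices appear in the definition of $Q_j$. Thus
$$\sum_i\min(1,\langle s_j,D_j\Delta_i\rangle^2)\le4L_j32^j+L_j128^j\le5R^22^{-j}.$$
The function $\min(1,|\cdot|)$ is subadditive, so the triangle inequality in $\ell_2$ gives
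$$\sum_i\min(1,\langle t,\Delta_i\rangle^2)\le5R^2\Big(\sum_j2^{-j/2}\Big)^2\le60R^2.\tag{8}$$

Put $T_l^*=T_{l,j(l)}$, the largest scale used for the $l$th form. Since $Q_j\succeq I$, we also have
$$|t_l|\le T_l^*\sum_{j\le J}128^{j/2}\le64k\,T_l^*.\tag{9}$$

*Cutting the spectrum into boxes.* Let $b_l=T_l^*/k$. For $\nu\in\mathbb Z^k$ with $\|\nu\|_\infty\le65k^2$, define $\varphi_\nu$ by
$$\hat\varphi_\nu(t)=\prod_l\max(0,\,1-|t_l/b_l-\nu_l|).$$
Then $\varphi_\nu$ is a modulated product of Fejér kernels, so $\|\varphi_\nu\|_1=1$. Its transform is supported in the box $K_{\mathcal A,\nu}=\prod_l[(\nu_l-1)b_l,(\nu_l+1)b_l]$. For a fixed index $(\mathcal A,\nu)$, this box depends only on $\boldsymbol u_4$.

By (9), $\sum_\nu\hat\varphi_\nu=1$ on a neighborhood of the spectrum of $F_{\mathcal A}$. So the functions $F_{\mathcal A,\nu}=F_{\mathcal A}*\varphi_\nu$ sum to $F_{\mathcal A}$. Each has sup norm at most 1 and spectrum in $K_{\mathcal A,\nu}$. There are at most $k^k(131k^2)^k$ indices $(\mathcal A,\nu)$.

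Finally, suppose $F_{\mathcal A,\nu}\ne0$. Then $G$ holds, and by (F3) the box $K=K_{\mathcal A,\nu}$ contains a point $t$ of the spectrum of $F_{\mathcal A}$. For every $\Delta\in\mathbb R^k$,
$$\|\Delta\|_K\le|\langle t,\Delta\rangle|+2\sum_lb_l|\Delta^{(l)}|\le|\langle t,\Delta\rangle|+2\max_lT_l^*|\Delta^{(l)}|.$$
By (8) and the definition of $G$,
$$V_K(\boldsymbol u_3)\le120R^2+8\sum_l4L_{j(l)}\le120R^2+32\sum_j32^jL_j\le160R^2.\qquad\square$$

**Proof of Theorem 3.3:** Apply (2), with $A=\emptyset$, to each piece in Lemma 3.5. Let $P$ be the real part of the sum of the approximants. Since $R\ge32k$,
$$\mathbf E|F(w(\boldsymbol x^1))-P(\boldsymbol x^1)|\le C(262k^3)^ke^{160R^2-cd}\le Ce^{161R^2-cd}.$$
Choose $\gamma^2\le c/162$. The right side is then at most $Ce^{-R^2}\le Ck/R$. Lemma 3.4 completes the proof. □

## 4 Learning under unknown mixtures

Let $0<\epsilon<1/2$. Choose $d=\Theta(k^2/\epsilon^2)$ so that the error in Theorem 3.3 is at most $\epsilon$. Let $r$ be as in Theorem 1.1, and put $\eta'=\eta N^{-4d}$. Choose an integer $M_0=N^{O(d)}$ with
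$$M_0\ge r/\epsilon,\qquad 2(N+1)^{2d}\exp(-M_0\eta'^2/8)\le\epsilon,\tag{10}$$
and set $M=\lceil mM_0/\epsilon\rceil$.

Given a list $x^{(1)},\dots,x^{(M)}\in\mathcal X$, our linear program has a variable $\mu(i_1,\dots,i_8)\ge0$ for each element of $[M]^8$. We regard $\mu$ as a measure. The program maximizes the total mass of $\mu$, subject to four families of constraints.

- **(L1)** *Symmetry.* The measure $\mu$ is invariant under permutations of its eight arguments.
- **(L2)** *No overuse.* For each $i\in[M]$, $\ \sum_{a\in[M]^7}\mu(i,a)\le1/M$.
- **(L3)** *Spread.* For each $i\in[M]$ and $a\in[M]^7$, $\ \mu(i,a)\le\frac1{M_0}\sum_j\mu(j,a)$.
- **(L4)** *Swaps.* Let $b\in[M]^6$ and $|S|\le2d$. For assignments $s,t$ to the attributes in $S$, let $\mu_b(s,t)$ be the sum of $\mu(i,j,b)$ over all $i,j$ with $x^{(i)}_S=s$ and $x^{(j)}_S=t$. Whenever $(s',t')$ arises from $(s,t)$ by a swap,
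$$|\mu_b(s,t)-\mu_b(s',t')|\le\eta'\sum_{i,j}\mu(i,j,b).$$

The program has size $\mathrm{poly}(M)\,N^{O(d)}$, and $\mu=0$ is feasible. Write $\mathrm{val}\in[0,1]$ for its value, and fix a deterministic polynomial-time solver.

For each $S$ there are at most $N^{4d}$ pairs $(s,t)$. Hence, by (L1) and (L4), any nonzero feasible $\mu$, once normalized, makes $(x^{(i_1)},\dots,x^{(i_8)})$ a $d$-swappable tuple. Constraint (L3) excludes useless solutions, such as the one that makes all eight indices equal.

The learner stores $M-1$ labeled examples and uses the following randomized hypothesis.

> Given an instance $x$,
>
> 1. Insert $x$ into the list of stored instances at a uniformly random position $i\in[M]$. Solve the linear program for this list, obtaining $\mu$.
> 2. Choose $a\in[M]^7$ with probability $M\mu(i,a)$. With the remaining probability, output 1 and stop.
> 3. Draw $r$ positions independently from the distribution $\mu(\cdot\mid a)$ proportional to $\mu(\cdot,a)$. If $i$ is among them, output 1 and stop.
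> 4. Run degree-$d$ regression on the labeled examples at these positions, and output its prediction at $x$.

Step 2 is well defined by (L2). Define the *deficit* of $\mathcal D$ by $\mathrm{def}(\mathcal D)=\mathbf E[1-\mathrm{val}]$, where the list consists of $M$ independent instances from $\mathcal D$. The first half of the analysis needs no distributional assumption.

**Proposition 4.1** *For every distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, the hypothesis has expected error at most $\mathrm{Opt}+\mathrm{def}(\mathcal D)+3\epsilon$.*

**Proof:** Fix $f\in\mathcal C_k$. The stored examples and the test example form an i.i.d. labeled list $(x^{(j)},y^{(j)})_{j\in[M]}$. The test position $i$ is uniform and independent of this list. Condition on the list, which fixes $\mu$. Step 2 then produces each pair $(i,a)$ with probability $\mu(i,a)$, and stops with probability $1-\mathrm{val}$.

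Consider an idealized rule that is told the test label and never stops in Step 3. By (L3), it differs from the actual rule with probability at most $r/M_0\le\epsilon$.

Conditioned on $a$, the test position and the $r$ training positions of the idealized rule are independent draws from $\mu(\cdot\mid a)$. So Theorem 1.1 applies to the corresponding distribution on labeled examples. For any order-$d$ functions $P_a$, the probability that the idealized rule passes Step 2 and errs is at most
$$\epsilon+\frac12\sum_{i,a}\mu(i,a)\,|y^{(i)}-P_a(x^{(i)})|.$$

If $\mu\ne0$, Theorem 3.3 supplies functions $P_a$ with $\sum_{i,a}\mu(i,a)|f(x^{(i)})-P_a(x^{(i)})|\le\epsilon$. By the triangle inequality and (L2), the displayed quantity is then at most
$$2\epsilon+\frac1M\,\#\{i:f(x^{(i)})\ne y^{(i)}\}.$$
This bound also holds if $\mu=0$. Averaging over the list, the actual rule errs with probability at most $\mathrm{err}(f)+\mathrm{def}(\mathcal D)+3\epsilon$. □

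The second half shows that the true components provide a solution of nearly full mass.

**Proposition 4.2** *If the marginal of $\mathcal D$ is an $m$-mixture, then $\mathrm{def}(\mathcal D)\le2\epsilon$.*

**Proof:** Generate the list by first choosing a component for each position. This splits $[M]$ into at most $m$ groups. Call a group *good* if it has at least $M_0$ positions and, for every $|S|\le2d$ and every assignment $s$, the frequency of $x_S=s$ in the group is within $\eta'/4$ of its probability under the group's component.

The groups smaller than $M_0$ contain at most $mM_0\le\epsilon M$ positions in total. There are at most $(N+1)^{2d}$ pairs $(S,s)$. So by Hoeffding's inequality and (10), conditioned on the groups, each larger group is good except with probability $\epsilon$. The good groups therefore contain, in expectation, at least a $1-2\epsilon$ fraction of the positions.

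For each good group $\Gamma$, spread mass $|\Gamma|/M$ uniformly over $\Gamma^8$. This measure satisfies (L1), (L2), and (L3). For (L4), condition on a tuple $b$ of positive mass. It determines a group, with component $\Pi$, and the other two indices are independent and uniform in that group. The conditional probability of $(s,t)$ is thus within $\eta'/2$ of $\Pi(x_S=s)\,\Pi(x_S=t)$. Since $\Pi$ is a product distribution, this last quantity is unchanged by swaps. So the measure is feasible. □

Combining the two propositions gives our main result.

**Theorem 4.3** *The class $\mathcal C_k$ can be agnostically learned under any unknown $m$-mixture using $m\cdot N^{O(k^2/\epsilon^2)}$ examples and $\mathrm{poly}(m)\cdot N^{O(k^2/\epsilon^2)}$ time. The degree of the polynomial in $m$ is an absolute constant.*

**Proof:** The randomized hypothesis has expected error at most $\mathrm{Opt}+5\epsilon$. It stores fewer than $M=m\,N^{O(d)}$ examples, and is evaluated in time $\mathrm{poly}(M)\,N^{O(d)}$.

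It makes at most $r+2$ random choices, each among at most $M^7+1$ options with explicit rational probabilities. Using $O(\log(Mr/\epsilon))$ random bits for each choice simulates them all to within total variation distance $\epsilon$. Draw these bits once, at training time, and include them in the hypothesis. The hypothesis is now a deterministic function, with expected error at most $\mathrm{Opt}+6\epsilon$. Replace $\epsilon$ by $\epsilon/6$. □

## 5 Extensions

### 5.1 Limited independence and contamination

The product assumption was used only in Proposition 4.2, and only for marginals on at most $2d$ attributes.

**Theorem 5.1** *Let $C$ be a sufficiently large absolute constant. Suppose the marginal of $\mathcal D$ is $(1-\beta)\mathcal M+\beta\mathcal Q$, where $\mathcal Q$ is arbitrary and $\mathcal M$ is a mixture of $m$ distributions that are each $\lceil Ck^2/\epsilon^2\rceil$-wise independent. Then the algorithm of Theorem 4.3 has expected error at most $\mathrm{Opt}+\beta+\epsilon$. It need not know $\beta$.*

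**Proof:** In the proof of Proposition 4.2, assign no mass to the positions drawn from $\mathcal Q$. The rest of that proof gives $\mathrm{def}(\mathcal D)\le\beta+2\epsilon$. Conclude as in Theorem 4.3. □

### 5.2 Certifying the guarantee

The deficit depends only on unlabeled data. We can therefore check the hypothesis that our analysis needs, in the spirit of the tester-learners of Rubinfeld and Vasilyan [RV23].

**Theorem 5.2** *There is a test, using unlabeled examples and time $\mathrm{poly}(m)\,N^{O(k^2/\epsilon^2)}\log(1/\delta)$, that accepts every $m$-mixture with probability at least $1-\delta$. For any $\mathcal D$ whose marginal is accepted with probability greater than $\delta$, the learner of Theorem 4.3 has expected error at most $\mathrm{Opt}+O(\epsilon)$.*

**Proof:** With the parameters of Section 4, average $1-\mathrm{val}$ over $O(\log(1/\delta)/\epsilon^2)$ independent lists. Accept if the average is at most $3\epsilon$. Except with probability $\delta$, the average is within $\epsilon$ of $\mathrm{def}(\mathcal D)$. Proposition 4.2 gives the first claim. Acceptance with probability greater than $\delta$ implies $\mathrm{def}(\mathcal D)\le4\epsilon$, so Proposition 4.1 gives the second. □

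### 5.3 Real-valued attributes

On $\mathbb R^n$, let $\mathcal C_k$ consist of the functions of $k$ ordinary halfspaces. We discretize at sampled values, following the downsampling idea of Harms and Yoshida [HY22].

**Theorem 5.3** *Under any unknown mixture of $m$ arbitrary product distributions on $\mathbb R^n$, the class $\mathcal C_k$ can be agnostically learned in time $(nmk/\epsilon)^{O(k^2/\epsilon^2)}$. The real attributes are accessed only through comparisons.*

**Proof:** Draw $s$ unlabeled examples. On each axis, the sampled values and the open intervals that they cut out form at most $2s+1$ *cells*. Replace every attribute by its cell. The result is an $m$-mixture on a finite product set with $N\le n(2s+1)$, to which we apply Theorem 4.3. It remains to bound the increase in $\mathrm{Opt}$.

Fix $f\in\mathcal C_k$ and a representative point in each cell. Let $\tilde x$ be $x$ with each attribute replaced by its representative. Then $f(\tilde x)$ is a function of $k$ linear threshold functions of the cells. Let $\lambda_i$ be the largest probability, under the mixture, of an open cell on axis $i$. Open cells contain no sampled values, so $\mathbf E[\lambda_i]\le C/\sqrt s$ by uniform convergence for intervals.

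Consider a component of weight $p>0$, and pass from $x$ to $\tilde x$ one attribute at a time. At step $i$, condition on all the other attributes, which are independent of the $i$th. Each halfspace is monotone in $x_i$, so it is nonconstant on at most one cell. That cell is open and has probability at most $\lambda_i/p$ under the component. Summing over halfspaces and attributes, and averaging over components,
$$\Pr[f(\boldsymbol x)\ne f(\tilde{\boldsymbol x})]\le mk\sum_i\lambda_i.$$
Taking $s=O((nmk/\epsilon)^2)$ makes the expected increase in $\mathrm{Opt}$ at most $\epsilon/2$. Run the learner with accuracy $\epsilon/2$. □

## 6 Conclusions

For functions of $k$ threshold functions, an unknown mixture of $m$ product distributions costs only a factor $\mathrm{poly}(m)$ over the bound $N^{O(k^2/\epsilon^2)}$. This holds even though learning the mixture itself appears to be intractable. The reason is that a low-order symmetry among eight examples, which linear programming can enforce, already implies the approximation that regression needs.

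Our proof uses the additive structure of threshold functions, whereas the noise sensitivity method of [BOW08] applies to many other classes. It is open whether an analogue of Theorem 3.3 holds for polynomial threshold functions or for constant-depth circuits. It is also open whether, for intersections of $k$ threshold functions under unknown mixtures, the $k^2$ in the exponent can be made polylogarithmic. Finally, our hypothesis solves a large linear program for each prediction, and a more economical one would be welcome.
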